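# Uncertainty Principles and Polynomial-Time Atomic Decomposition Beyond Uniqueness at Prime Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose a signal of length $N$ is to be written with as few atoms as possible from a union of orthogonal bases, such as spikes and sinusoids. Existing worst-case guarantees for efficient methods stop at a total of order $\sqrt N$ atoms.**

**We prove that for large prime $N$ no sparsity hypothesis is needed. Fix $\epsilon\in(0,1)$, and merge a fixed number of the $N+1$ bases of spikes, sinusoids and chirps. A deterministic polynomial-time algorithm then lists all decompositions of a given signal having at most $(1-\epsilon)N$ atoms. Hence the $\ell^0$ problem can be solved within a factor $1/(1-\epsilon)$ for every signal, and exactly if its optimum is at most $(1-\epsilon)N$. The signal must be given exactly, over the $N$th cyclotomic field. Arbitrary complex amplitudes are allowed if the data are accurate to polynomially many bits.**

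**The proof reduces the dictionary, modulo a prime, to a direct sum of Reed–Solomon parity checks, and applies a recent list decoder. The reduction also gives an exact uncertainty principle for all $N+1$ bases together. In particular, for odd prime $N$, any $(N+1)/2$ of their $N^2+N$ atoms are independent, and this is sharp. Finally, for spikes and sinusoids of arbitrary length, with the same kinds of data, we find the sparsest decomposition in polynomial time whenever its size guarantees uniqueness.**

***Index Terms*—Chirps, combinatorial optimization, list decoding, mutually unbiased bases, overcomplete representation, uncertainty principle.**

## I. Introduction

Let $\Phi$ be a dictionary obtained by merging $D$ orthogonal bases of $\mathbf C^N$. Bases are merged in order to represent signals economically, so the basic problem is

$$(P_0):\qquad \min\|\alpha\|_0\quad\text{subject to}\quad S=\Phi\alpha ,$$

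where $\|\alpha\|_0$ counts nonzero coefficients. For general dictionaries this problem is NP-hard [21].

Donoho and Huo [4] showed that, for spikes and sinusoids, $\ell^1$ minimization solves $(P_0)$ whenever fewer than $\sqrt N/2$ atoms suffice. They called this *ideal atomic decomposition*. Later work has improved the constant, or has passed to random supports. We return to $(P_0)$ for an arbitrary signal.

### A. Decomposition of Arbitrary Signals

Put $\zeta=e^{2\pi i/N}$. For $0\le c,w,t<N$ define

$$\varphi_{\infty,w}(t)=1_{\{t=w\}},\qquad \varphi_{c,w}(t)=\zeta^{ct^2+wt},$$

and let $\Phi_c=\{\varphi_{c,w}\}_w$. Thus $\Phi_\infty$ consists of spikes, $\Phi_0$ of sinusoids, and the other bases of chirps. We leave the atoms unnormalized, which does not affect $(P_0)$. For odd prime $N$, every two of these $N+1$ bases have the least possible mutual coherence, $1/\sqrt N$ [1], [24].

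Let $K=\mathbf Q(\zeta)$, with elements given by their rational coordinates. "Polynomial time" means deterministic bit complexity polynomial in $N$ and the input length.

*Theorem I.1:* Fix $D\ge2$ and $0<\epsilon<1$. There are constants $N_0$ and $C$, depending on $D$ and $\epsilon$, with the following property. Let $N\ge N_0$ be prime, and let $\Phi$ be the union of any $D$ of the bases $\Phi_c$. Then every $S\in K^N$ has at most $N^C$ decompositions with

$$\|\alpha\|_0\le(1-\epsilon)N,$$

and all of them can be listed in polynomial time.

Consequently, for every $S\in K^N$, one can find in polynomial time a decomposition within a factor $1/(1-\epsilon)$ of the optimum of $(P_0)$. It is optimal whenever the optimum is at most $(1-\epsilon)N$.

Every signal has a decomposition with $N$ atoms. So the algorithm finds the best decomposition whenever merging the bases saves a fraction $\epsilon$ of that number.

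For $D=2$ the theorem applies to band-limited approximation with unknown band and gross errors [4, Sec. V]. A signal with $k$ unknown frequencies appears on the list as soon as $k+\epsilon N$ of its samples, in unknown positions, are correct.

### B. Relation to the Uncertainty Principle

The *profile* of a collection of atoms is the vector $(k_c)$, where $k_c$ is the number taken from $\Phi_c$. Call a profile *balanced* if

$$\sum_c\lceil k_c/2\rceil\le\frac{N+1}2\quad\text{and}\quad\sum_c\lfloor k_c/2\rfloor\le\frac{N-1}2.\tag{1.1}$$

*Theorem I.2:* Let $N$ be an odd prime, and let $0\le k_c\le N$ for $c\in\{0,\dots,N-1,\infty\}$. Every collection of atoms with profile $(k_c)$ is linearly independent if and only if the profile is balanced. In particular:

- any $N+2-D$ atoms drawn from $D\ge2$ of the bases are independent;
- the smallest dependent collection in the union of all $N+1$ bases has exactly $(N+3)/2$ atoms.

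For two bases this is Tao's uncertainty principle [22], which is equivalent to Chebotarëv's theorem on Fourier minors. For $D$ bases, coherence shows only that a dependent collection has at least $(1+\frac1{D-1})\sqrt N$ atoms [13].

### C. Other Lengths

At composite lengths, picket fences create short dependencies between spikes and sinusoids. By a theorem of Meshulam [20], the shortest has

$$\sigma(N)=\min_{d\mid N}\,(d+N/d)$$

atoms.

*Theorem I.3:* Let $N\ge2$ be arbitrary and $\Phi=\Phi_\infty\cup\Phi_0$. If $S\in K^N$ has a decomposition with fewer than $\sigma(N)/2$ atoms, then it is the unique solution of $(P_0)$ and can be found in polynomial time. Some signals have two decompositions with at most $\lceil\sigma(N)/2\rceil$ atoms.

For large primes $p$, the threshold is about $N/4$ when $N=2p$, and about $N^{2/3}/2$ when $N=p^3$. When $N$ is a power of two it is of order $\sqrt N$, and that case is covered by [5].

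### D. Inexact Data

The restriction to $K$ can be exchanged for numerical precision.

*Theorem I.4:* There is an absolute constant $C$ with the following property. Let $N\ge3$, and let $\Phi$ be any of the dictionaries above. Given $S\in\mathbf Q(i)^N$ and a rational $\eta>0$, one can compute in polynomial time an $S'\in K^N$ such that:

- $\|S'-S\|_2\le2^{N^C}\eta$;
- for every complex $\alpha$ with $\|S-\Phi\alpha\|_2\le\eta$, we have $S'=\Phi\alpha'$ for some $\alpha'$ with $\operatorname{supp}\alpha'\subset\operatorname{supp}\alpha$;
- if the atoms of $\alpha$ are independent, then $\|\alpha'-\alpha\|_2\le2^{N^C}\eta$.

The algorithms of Theorems I.1 and I.3 can therefore be run on $S'$. They recover arbitrary complex amplitudes with a loss of polynomially many bits.

### E. Relation to Earlier Work

Elad and Bruckstein [6] raised the $\ell^1$ threshold to about $0.91\sqrt N$. Dragotti and Lu [5] used Prony's method to list all decompositions into $N_t$ spikes and $N_w$ sinusoids with $N_tN_w<N/2$. This covers $N_t+N_w<\sqrt{2N}$, and it is the closest predecessor of Theorems I.1 and I.3. Similar product conditions govern efficient sparse interpolation with errors [17], [18].

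For random supports, Candès and Romberg [2] reach $N$ up to logarithmic factors, and Tropp [23] proves independence of a constant times $N$ spikes and sinusoids. Our results involve no random model.

We use several ideas from elsewhere.

- Reduction modulo $1-\zeta$ is the classical route to Chebotarëv's theorem [9], [22].
- Decoding a code over a local ring through its residue code is standard [12]. Our control of branching adapts the tree argument of Gopalan, Guruswami and Raghavendra [11].
- Theorem I.1 calls a decoder for Reed–Solomon codes over prime fields up to capacity. Such decoders are due to Brakensiek *et al.* and to Jeronimo [16]; see the account in [25, Sec. 3.5]. The other three theorems do not use them.
- Theorem I.3 combines Meshulam's induction with Forney's reliability weights [7].
- Theorem I.4 is an integer-relation argument in the manner of [8], [15], [19]. Lattice reduction was applied to regression in [10].

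### F. Contents

Section II reduces the dictionary modulo a prime. Sections III and IV deduce Theorems I.2 and I.1. Section V treats arbitrary lengths, and Section VI treats inexact data. Section VII discusses limitations.

## II. The Dictionary Modulo a Prime

In Sections II–IV, $N$ is an odd prime and $\mathbf F$ is the field with $N$ elements. We put $0^0=1$.

Choose $\varpi\in\mathbf C$ with $\zeta=1+\varpi^2$, and let $L=\mathbf Q(\varpi)\supset K$. The polynomial $((1+X^2)^N-1)/X^2$ vanishes at $\varpi$ and is Eisenstein at $N$. Hence

$$v\Big(\sum_{i<2(N-1)}q_i\varpi^i\Big)=\min_i\big(i+2(N-1)\operatorname{ord}_Nq_i\big),\qquad q_i\in\mathbf Q,$$

is a valuation on $L$. The ring $R=\{v\ge0\}$ has maximal ideal $\varpi R$ and residue field $\mathbf F$. A bar denotes reduction modulo $\varpi$. The valuation of a vector is the least valuation of its entries.

A square matrix over $R$ is invertible over $R$ exactly when its reduction is invertible. Valuations, reductions and linear algebra over $L$ all take polynomial time.

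Regard signals as functions of the integer $t\in\{0,\dots,N-1\}$. Let $s$ be the signal $s(t)=\varpi t$, and let $\mathcal M=R[s]$ be the ring it generates under pointwise multiplication. The minimal polynomial of $s$ is $\prod_t(X-\varpi t)$. So $1,s,\dots,s^{N-1}$ is an $R$-basis of $\mathcal M$, and

$$\mathcal M/\varpi\mathcal M=\mathbf F[s]/(s^N).$$

Lagrange interpolation at $0,\dots,N-1$ has denominators prime to $N$. Since $t=s/\varpi$, this gives

$$\varpi^{N-1}R^N\subset\mathcal M.\tag{2.1}$$

Put $\tilde\varphi_{\infty,w}=\varpi^{N-1}\varphi_{\infty,w}$, and $\tilde\varphi_{c,w}=\varphi_{c,w}$ for finite $c$.

*Lemma II.1:* There are $e_{c,j}\in\mathcal M$ and $\mu_{c,j}(w)\in R$, with $\bar\mu_{c,j}(w)=w^j$, such that

$$\tilde\varphi_{c,w}=\sum_{j=0}^{N-1}\varpi^j\mu_{c,j}(w)\,e_{c,j}.\tag{2.2}$$

Moreover,

$$\bar e_{\infty,j}=-s^{N-1-j},\qquad \bar e_{c,j}=\frac{s^j}{j!}\sum_{i<N}\frac{(cs^2)^i}{i!}\quad(c\ne\infty).\tag{2.3}$$

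*Proof:* Let $c$ be finite. Write $\zeta^w=1+\varpi^2u_w$, where $u_w=\sum_{l<w}\zeta^l$ reduces to $w$. The binomial expansion of $(1+\varpi^2u_w)^t$ gives (2.2) with

$$\mu_{c,j}(w)=u_w^j,\qquad e_{c,j}(t)=\varpi^j\binom tj\zeta^{ct^2}.$$

The factor $\varpi^j\binom tj=\prod_{l<j}(s-l\varpi)/j!$ lies in $\mathcal M$ and reduces to $s^j/j!$. For the other factor, expand

$$\zeta^{ct^2}=\sum_{i\ge0}\varpi^{2i}\binom{ct^2}{i}.$$

A term with $i<N$ equals $\prod_{l<i}(cs^2-l\varpi^2)/i!$. It lies in $\mathcal M$ and reduces to $(cs^2)^i/i!$. The remaining terms take values in $\varpi^{2N}R$, so they lie in $\varpi\mathcal M$ by (2.1). This proves (2.3) for finite $c$.

For spikes, put $q_0=1-t^{N-1}$, and $q_j=-t^{N-1-j}$ for $1\le j<N$. These form a basis of the integer polynomials of degree less than $N$. By interpolation,

$$\varphi_{\infty,w}=\sum_j\mu_{\infty,j}(w)q_j,\qquad\mu_{\infty,j}(w)\in R.$$

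Over $\mathbf F$, the spike at $w$ is $1-(t-w)^{N-1}=\sum_jw^jq_j$. Hence $\bar\mu_{\infty,j}(w)=w^j$.

Take $e_{\infty,j}=\varpi^{N-1-j}q_j$. This is $\varpi^{N-1}-s^{N-1}$ for $j=0$, and $-s^{N-1-j}$ otherwise. □

*Lemma II.2:* If $(r_c)$ is balanced, the elements $\bar e_{c,j}$ with $j<r_c$ are independent over $\mathbf F$.

*Proof:* As a polynomial in $s$, the element $\bar e_{c,j}$ has the parity of $j$. So we may treat the indexes $j=2l+\nu$ separately for $\nu=0$ and $\nu=1$.

For $\nu=0$ put $n=(N+1)/2$ and $h_c=\lceil r_c/2\rceil$. For $\nu=1$ put $n=(N-1)/2$ and $h_c=\lfloor r_c/2\rfloor$. In both cases $\sum h_c\le n$.

Remove the factor $s^\nu$ and put $z=s^2$. Up to nonzero scalars, our elements become the following members of $\mathbf F[z]/(z^n)$:

$$z^{n-1-l}\quad(l<h_\infty),\qquad z^l\sum_{i<n}\frac{(cz)^i}{i!}\quad(l<h_c).$$

Pair this space with the polynomials $P=\sum_{i<n}P_iX^i$ by $\langle P,z^i\rangle=i!\,P_i$. All these factorials are nonzero in $\mathbf F$. Elements of the first kind read off the top $h_\infty$ coefficients of $P$, up to nonzero factors. Elements of the second kind give the derivatives $P^{(l)}(c)$.

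These data can be prescribed arbitrarily. First fix the top coefficients. Then correct the derivatives by a polynomial of degree less than $n-h_\infty$, using the Chinese remainder theorem modulo the $(X-c)^{h_c}$. The functionals are therefore independent. □

Let $V_r$ be the matrix $(w^j)$, with rows $0\le j<r$ and columns $w\in\mathbf F$. Any $r$ of its columns are independent. Since $\sum_ww^i=0$ for $0\le i\le N-2$, its kernel consists of the polynomial functions of degree less than $N-r$. Thus $V_r$ is a parity-check matrix of a Reed–Solomon code.

*Theorem II.3:* Let $(r_c)$ be balanced and $m=\sum r_c$. One can compute in polynomial time a linear map $\Lambda:L^N\to L^m$ and nonzero multiples $\psi_{c,w}$ of the atoms with the following property. The matrix $H$ with columns $\Lambda\psi_{c,w}$ has entries in $R$, and

$$\bar H=\bigoplus_cV_{r_c}.\tag{2.4}$$

*Proof:* By Lemma II.2, the $e_{c,j}$ with $j<r_c$ can be completed by powers of $s$ to an $R$-basis of $\mathcal M$. Let $\lambda_{c,j}$, for $j<r_c$, be their coordinate functionals in this basis. Define

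$$\Lambda f=\big(\varpi^{r_c-j}\lambda_{c,j}(f)\big)_{c,\ j<r_c},\qquad\psi_{c,w}=\varpi^{-r_c}\tilde\varphi_{c,w}.$$

Every exponent $r_c-j$ in $\Lambda$ is positive, so $\Lambda\mathcal M\subset\varpi R^m$. By (2.2),

$$\psi_{c,w}\in\sum_{j<r_c}\varpi^{j-r_c}\mu_{c,j}(w)e_{c,j}+\mathcal M.$$

The map $\Lambda$ sends the displayed sum to the vector with entries $\mu_{c,j}(w)$ in block $c$ and zeros elsewhere. Reduction gives (2.4). □

The profile $(r_c)$ is ours to choose. We can therefore allot parity checks to each basis according to the number of atoms expected from it.

## III. The Uncertainty Principle

We prove Theorem I.2. Suppose a collection has balanced profile $(k_c)$, and apply Theorem II.3 with $r_c=k_c$. The corresponding columns of $\bar H$ form a direct sum of nonsingular Vandermonde matrices. Hence the atoms are independent over $L$, and so over $\mathbf C$.

For the converse we count dimensions in the eigenspaces of a symmetry, as is done for Gabor systems in [3]. The reflection $t\mapsto-t$ modulo $N$ sends $\varphi_{c,w}$ to $\varphi_{c,-w}$. In each basis choose a symmetric set of $k_c$ indexes, containing $0$ exactly when $k_c$ is odd. Its span has a basis of $\lceil k_c/2\rceil$ even signals and $\lfloor k_c/2\rfloor$ odd signals.

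The even signals form a space of dimension $(N+1)/2$, and the odd signals one of dimension $(N-1)/2$. So the chosen collection is dependent if (1.1) fails.

For the two consequences, let $k=\sum k_c$. The second inequality of (1.1) holds whenever $k\le N$. The first holds if $k\le(N+1)/2$. It also holds if $D$ bases are used and $k\le N+2-D$, since its left side is then an integer at most $(N+2)/2$. Finally, the profile with one atom from each of $(N+3)/2$ bases is not balanced. □

## IV. Listing the Sparse Decompositions

### A. A Pursuit Step

Fix a balanced $(r_c)$ and the matrix $H$ of Theorem II.3. If $S=\sum\alpha_\gamma\psi_\gamma$, then $H\alpha=y$, where $y=\Lambda S$. Call a set of atoms *free* if it has at most $r_c$ atoms in each $\Phi_c$. By (2.4), a free set indexes independent columns of $\bar H$.

*Lemma IV.1:* Given $y\in L^m$ and a free set $E$, one can compute in polynomial time one of the following. In both statements, $\alpha$ ranges over all solutions of $H\alpha=y$ over $L$ for which $E\cup\operatorname{supp}\alpha$ is free.

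a) A vector $\beta$ such that every such $\alpha$ equals $\beta$.

b) A vector $y_E\in\mathbf F^m$ such that, for every such $\alpha$, there is a vector $x$ over $\mathbf F$ with

$$\bar Hx=y_E,\qquad\operatorname{supp}x\subset E\cup\operatorname{supp}\alpha,\qquad\operatorname{supp}x\not\subset E.$$

*Proof:* Choose a set $I$ of rows for which $\bar H_{I,E}$ is square and invertible. Let $\beta$ be supported in $E$ with $(H\beta)_I=y_I$. Put $z=y-H\beta$, so that $z_I=0$ and $H(\alpha-\beta)=z$.

The vector $\alpha-\beta$ has free support. If $z=0$, it must vanish, which gives a).

Otherwise let $y_E$ be the reduction of $\varpi^{-v(z)}z$. Write $\alpha-\beta=\varpi^\nu\xi$ with $v(\xi)=0$, and let $x=\bar\xi$. Since $x$ is nonzero and has free support, $\bar Hx\ne0$. Hence $\nu=v(z)$ and $\bar Hx=y_E$.

Finally, $y_E$ vanishes on $I$. If $x$ were supported in $E$, the invertibility of $\bar H_{I,E}$ would force $x=0$. □

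### B. Proof of Theorem I.1

We quote the full-length list-decoding case of [16, Theorem 1.1].

*Theorem IV.2:* For each $\gamma\in(0,1)$ there is a constant $C(\gamma)$ such that the following holds for all sufficiently large primes $N$. Given $1\le\kappa\le(1-\gamma)N$ and $x_0:\mathbf F\to\mathbf F$, a deterministic algorithm finds, in time $N^{C(\gamma)}$, all polynomials over $\mathbf F$ of degree less than $\kappa$ that agree with $x_0$ in at least $\kappa+\gamma N$ points.

There are at most $N^D$ profiles $(k_c)$ on our $D$ bases with $\sum k_c\le(1-\epsilon)N$. We treat each in turn. Call a set *admissible* if it has at most $k_c$ atoms in each $\Phi_c$. On the $D$ bases put

$$r_c=k_c+g,\qquad g=\lfloor\epsilon N/(2D)\rfloor,$$

and discard the other bases. For large $N$ we have $\sum r_c\le(1-\epsilon/2)N\le N+2-D$, so $(r_c)$ is balanced.

Admissible sets are thus free. They are also independent, so a complex decomposition of $S$ with admissible support has its coefficients in $L$.

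*Decoding over $\mathbf F$.* Given $y'\in\mathbf F^m$, we can list all admissibly supported solutions of $\bar Hx=y'$, block by block. In block $c$, take one solution $x_0$. The others are $x_0-P$, where $\deg P<\kappa=N-r_c$. Such a solution has at most $k_c$ nonzero entries exactly when $P$ agrees with $x_0$ in at least $\kappa+g$ points.

For large $N$, Theorem IV.2 applies with $\gamma=\epsilon/(4D)$, since $g>\gamma N$ and $1\le\kappa\le N-g$. The product of the $D$ lists has size at most $\ell=N^{DC(\gamma)}$.

*The search tree.* The nodes are admissible sets, and the root is $\emptyset$. At a node $E$, apply Lemma IV.1 with $y=\Lambda S$.

- In case a), the node is a leaf. Output $\beta$ if it has admissible support and $\sum\beta_\gamma\psi_\gamma=S$.
- In case b), list the solutions of $\bar Hx=y_E$ for which $E\cup\operatorname{supp}x$ is admissible and strictly larger than $E$. These larger sets are the children.

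Let $\alpha$ be a decomposition with admissible support. By Lemma IV.1, a node contained in $\operatorname{supp}\alpha$ either outputs $\alpha$ or has a child contained in $\operatorname{supp}\alpha$. The depth is at most $N$, so $\alpha$ is output.

*Size of the tree.* Suppose two different vectors $x,x'$ are retained at a node $E$. Then $x-x'$ is a nonzero member of $\ker\bar H$. In some block $c$ it therefore has at least $r_c+1=k_c+g+1$ nonzero entries. At most $k_c$ of them lie in the admissible set $E\cup\operatorname{supp}x'$. Hence

$$|\operatorname{supp}x\setminus E|\ge g+1>\epsilon N/(2D).$$

So at a branching node, every child gains more than $\epsilon N/(2D)$ atoms. A path from the root contains at most $2D/\epsilon$ branching nodes, and the tree has at most $(N+1)\ell^{2D/\epsilon}$ nodes. Each node works directly from the original $H$ and $y$, so it takes polynomial time.

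This proves the listing statement. To solve $(P_0)$, return the sparsest listed decomposition. If the list is empty, the optimum exceeds $(1-\epsilon)N$, and expansion in a single basis is within the stated factor. □

## V. Arbitrary Lengths

Now let $N\ge2$ be arbitrary. For $n\mid N$, put $\zeta_n=\zeta^{N/n}$ and $F_n=(\zeta_n^{wt})$. A decomposition of $S\in K^n$ is a pair $a,b\in K^n$ with $S=a+F_nb$.

Let $\mathcal P(n)$ be the set of points of the plane that dominate, coordinatewise, some convex combination of the points $(d,n/d)$ with $d\mid n$. It is symmetric in the two coordinates. Meshulam's theorem [20] states that, for complex $a$ and $b$,

$$a+F_nb=0,\ \ (a,b)\ne0\quad\Longrightarrow\quad(\|a\|_0,\|b\|_0)\in\mathcal P(n).\tag{5.1}$$

Multiplying convex combinations shows that

$$(A_1,B_1)\in\mathcal P(n_1),\ \ (A_2,B_2)\in\mathcal P(n_2)\quad\Longrightarrow\quad(A_1A_2,B_1B_2)\in\mathcal P(n_1n_2).\tag{5.2}$$

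Given rational *reliabilities* $\omega_t\in[0,1]$, define the *cost*

$$|a|_\omega=\sum_{a(t)\ne0}(1+\omega_t)+\sum_{a(t)=0}(1-\omega_t).$$

The cost depends only on the support and is nondecreasing in it. Comparing entry by entry gives

$$\|a\|_0\le|a|_\omega,\qquad2\|a-a'\|_0\le|a|_\omega+|a'|_\omega.\tag{5.3}$$

A *task of length $n$* consists of $S\in K^n$, reliabilities $\omega,\omega'$, and integers $A,B\ge0$ with $(A,B)\notin\mathcal P(n)$. It asks for a decomposition with

$$|a|_\omega<A+1,\qquad|b|_{\omega'}<B+1,\tag{5.4}$$

or a report that none exists. By (5.1) and (5.3) there is at most one. A candidate can always be checked, so a procedure need only find the solution when it exists.

*Lemma V.1:* Tasks of prime length $p$ can be solved in polynomial time.

*Proof:* If $A=0$ then $a=0$, and if $B=0$ then $b=0$. Otherwise $A+B\le p$. For $p=2$ there is at most one spike and one sinusoid, and we try the four pairs. Let $p$ be odd.

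For $0\le\theta<1$, put $E_\theta=\{t:\omega_t\le\theta\}$. The average over $\theta$ of

$$|E_\theta|+2\,|\operatorname{supp}a\setminus E_\theta|\tag{5.5}$$

is $|a|_\omega$. So for some $\theta$ the integer (5.5) is at most $A$. The same holds for $b$, with bound $B$. We try all pairs of threshold sets, of which there are at most $(p+1)^2$. Let $E^0$ be the set of atoms in a pair satisfying both bounds.

Expand $S$ in a basis of $K$ over $\mathbf Q(\zeta_p)$. Each component has a decomposition $\alpha$ whose support is contained in that of $(a,b)$. We treat the components separately.

Use Theorem II.3 at length $p$, with the balanced profile $r_\infty=A$, $r_0=B$. Apply Lemma IV.1 repeatedly, starting from $E=E^0$ and staying inside the free set $E^0\cup\operatorname{supp}\alpha$.

In case b), regard $E^0$ as erased. In each block of $x$, the number of erasures plus twice the number of other errors is at most the number of checks. Classical Reed–Solomon decoding with errors and erasures therefore finds $x$. Replace $E$ by $E\cup\operatorname{supp}x$. After at most $p$ such steps, case a) returns $\alpha$.

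A trial is abandoned if decoding fails, or if $E$ fails to grow or ceases to be free. □

*Lemma V.2:* Tasks of every length $n\mid N$, $n\ge2$, can be solved in polynomial time.

*Proof:* We use induction. Let $n=pm$ with $p$ prime and $m>1$.

*Rows and columns.* For $f\in K^n$ and $0\le i<m$, put $f_i=(f(i+mu))_{u<p}$. Define an $m\times p$ array $Zf$ by

$$f_i=F_p\big(\zeta_n^{ij}\,Zf(i,j)\big)_{j<p}.$$

For the sought decomposition, put $U=Za$, $V=Z(F_nb)$ and $b^j=(b(j+pl))_{l<m}$. Since

$$\zeta_n^{(j+pl)(i+mu)}=\zeta_n^{ij}\zeta_p^{ju}\zeta_m^{il},$$

column $j$ of $V$ is $F_mb^j$. Row $i$ of $U$ is determined by $a_i$. For any arrays $\tilde U$ and $\tilde V$ we thus have

$$S_i-F_p\big(\zeta_n^{ij}\tilde V(i,j)\big)_j=a_i+F_p\big(\zeta_n^{ij}(V-\tilde V)(i,j)\big)_j,\tag{5.6}$$

$$(ZS-\tilde U)(\cdot,j)=(U-\tilde U)(\cdot,j)+F_mb^j.\tag{5.7}$$

An *estimate of $V$ of level $q$* is an array $\tilde V$, with a reliability for each column, such that the set of incorrect columns has cost less than $q+1$. Estimates of $U$ are defined in the same way, using rows.

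An estimate of level $0$ is exact, and determines $(a,b)$. We start with $\tilde V=0$ and all reliabilities zero, which has level $p$.

*From $V$ to $U$.* Suppose $\tilde V$ has level $q\ge1$. With the column reliabilities, the frequency side of (5.6) has cost less than $q+1$ in every row. The time sides have costs $y_i=|a_i|_\omega$, and $\sum y_i<A+1$.

Let $g$ be the least integer with $(g,q)\in\mathcal P(p)$. In each row, solve the task (5.6) with bounds $(g-1,q)$. If it returns a time side of cost $y_i'$, use it to form row $i$ of $\tilde U$, with reliability $1-y_i'/g$. Otherwise use the zero row, with reliability $0$.

Row $i$ contributes at most $y_i/g$ to the cost of the set of incorrect rows:

- If the true decomposition is returned, the contribution is $y_i/g$.
- If nothing is returned, then $y_i\ge g$, and the contribution is $1$.
- If a different decomposition is returned, the two frequency sides differ in at most $q$ places, by (5.3). By (5.1) the time sides then differ in at least $g$ places. So $y_i+y_i'\ge2g$, and the contribution is at most $2-y_i'/g\le y_i/g$.

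The total is less than $(A+1)/g\le\lfloor A/g\rfloor+1$. Hence $\tilde U$ has level $q'=\lfloor A/g\rfloor$.

*From $U$ to $V$.* If $q'\ge1$, let $h$ be the least integer with $(q',h)\in\mathcal P(m)$. Solve the tasks (5.7) recursively, with bounds $(q',h-1)$. The same argument, with time and frequency exchanged, gives an estimate of $V$ of level $q''=\lfloor B/h\rfloor$.

*Progress.* By (5.2), $(gq',qh)\in\mathcal P(n)$. Since $A\ge gq'$ and $(A,B)\notin\mathcal P(n)$, we must have $B<qh$. Thus $q''<q$, and at most $p$ rounds are needed. The levels do not depend on $S$, so the procedure also stops when no solution exists.

*Running time.* Let $Q(n)$ count the prime-length tasks. Then $Q(n)\le p(m+pQ(m))$, so $Q(n)\le n^3$ by induction.

An accepted solution of a prime-length task has independent support. It is therefore obtained from its input by inverting a submatrix of $[I\ F_p]$. So all signals passed between tasks arise from $S$ through polynomially many linear maps, each of bit size $N^{O(1)}$. Each map adds $N^{O(1)}$ bits to the numerators and to a common denominator.

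The reliabilities acquire one denominator factor, at most $N$, per level of recursion. All bit lengths are thus polynomial. □

*Proof of Theorem I.3:* Every point of $\mathcal P(N)$ has coordinate sum at least $\sigma(N)$. By (5.1), fewer than $\sigma(N)$ atoms are independent. This gives uniqueness, and shows that the coefficients lie in $K$.

For each pair with $N_t+N_w<\sigma(N)/2$, solve the task with $(A,B)=(2N_t,2N_w)$ and all reliabilities equal to $1$. Condition (5.4) then reads $\|a\|_0\le N_t$ and $\|b\|_0\le N_w$, so one of these tasks finds the decomposition.

For sharpness, the indicator of the subgroup of order $d$ is a sum of $d$ spikes, and also a combination of $N/d$ sinusoids. Choose $d$ attaining $\sigma(N)$, and split this dependency into two parts as evenly as possible. □

## VI. Inexact Data

We prove Theorem I.4. Call a quantity *moderate* if its modulus is at most $2^{N^{O(1)}}$, with absolute constants.

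Let $d=[K:\mathbf Q]$ and $n=Nd$. Identify $\mathbf Z[\zeta]^N$ with $\mathbf Z^n$ through the power basis, and write $|u|$ for the Euclidean norm of the integer coordinates. Put $u\cdot S=\sum_tu(t)S(t)$.

*Spans of atoms have short equations.* By Cramer's rule, the span of any set of atoms is defined by equations $u\cdot f=0$ whose coefficients are zero or signed minors of $\Phi$. Each minor is a sum of at most $N!$ signed powers of $\zeta$. Each power of $\zeta$ has coordinates at most $2^{N^2}$, since the cyclotomic polynomial has coefficients at most $2^{N-1}$. So $|u|\le B_0$ for an explicit moderate $B_0$.

If $S$ is within $\eta$ of that span, then also $|u\cdot S|\le\sqrt N B_0\eta$.

*Finding all such equations at once.* The map $u\mapsto u\cdot S/\eta$ is a linear form on $\mathbf Z^n$. Replace each of its coefficients by a Gaussian integer within distance $1$, obtaining a form $\ell$. Then

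$$|\ell(u)-u\cdot S/\eta|\le\sqrt n\,|u|.$$

Consider the lattice of vectors $(u,\operatorname{Re}\ell(u),\operatorname{Im}\ell(u))$. The equations of every span within $\eta$ of $S$ give lattice vectors of length at most $B_1=3nB_0$.

Compute an LLL-reduced basis $b_1,\dots,b_n$, with Gram–Schmidt vectors $b_j^*$. This takes polynomial time, and $|b_j|\le2^{(k-1)/2}|b_k^*|$ for $j\le k$ [19]. Let $k$ be the last index with $|b_k^*|\le B_1$, or $0$ if there is none.

A lattice vector whose last nonzero coefficient has index $j$ has length at least $|b_j^*|$. Hence every lattice vector of length at most $B_1$ is a combination of $b_1,\dots,b_k$.

Let $u_1,\dots,u_k$ be the corresponding members of $\mathbf Z[\zeta]^N$. Their common kernel is contained in every span of atoms within $\eta$ of $S$. Since $|b_j|\le2^nB_1$ for $j\le k$, both $|u_j|$ and $|u_j\cdot S|/\eta$ are moderate.

*Moving $S$ into the kernel.* Let the rows of $G$ be a maximal $K$-independent subfamily of the $u_j$. Let $G_J$ be a nonsingular square submatrix using all rows and a set $J$ of columns.

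The determinant of $G_J$ is a nonzero algebraic integer with moderate conjugates. Its norm has modulus at least $1$, so its reciprocal is moderate. Hence $\|G_J^{-1}\|$ is moderate.

Choose $S''\in K^N$ within $\eta$ of $S$, using the fact that $1$ and $\zeta$ span $\mathbf C$ over $\mathbf R$. Obtain $S'$ by subtracting $G_J^{-1}GS''$ from the coordinates of $S''$ in $J$. If $k=0$, take $S'=S''$. Then $GS'=0$, and $\|S'-S\|_2/\eta$ is moderate. This proves the first two assertions.

For the third, apply the same determinant bound to a maximal nonsingular submatrix of the columns of $\Phi$ in $\operatorname{supp}\alpha$. □

## VII. Discussion

### A. Sharpness and Stability

The listing statement of Theorem I.1 fails at $\epsilon=0$. Any $N$ atoms among the spikes and sinusoids of prime length form a basis. A generic signal therefore has $\binom{2N}{N}$ decompositions with $N$ atoms.

The algorithms do not tolerate noise at ordinary levels. An exponential loss in the coefficients is unavoidable for worst-case supports of linear size. Take $m=\lfloor\delta N\rfloor$ for a small fixed $\delta>0$. The signal $\cos^{2m}(\pi t/N)$ is a combination of $2m+1$ sinusoids, and it is exponentially close to a combination of $2m+1$ spikes. We have not tried to close the gap between this example and the factor $2^{N^C}$.

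### B. Remaining Questions

The exponent in Theorem I.1 grows with $D$ and $1/\epsilon$, and the method is not proposed for practical use. Theorem I.2 gives uniqueness for up to $(N+1)/4$ atoms from all $N+1$ bases, whereas our algorithm covers only a fixed number of bases. At composite lengths we reach $\sigma(N)/2$, and we do not know whether decompositions can be listed in polynomial time up to $(1-\epsilon)\sigma(N)$.
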